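\documentclass{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{float}
\usepackage[colorlinks=true,linkcolor=red,citecolor=gray]{hyperref}

\newcommand{\E}{\mathbb{E}}
\let\Pr\relax
\newcommand{\Pr}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\newcommand{\rate}{\mathrm{rate}}
\newcommand{\anon}{\mathrm{anon}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Bad}{\mathrm{Bad}}
\newcommand{\av}[1]{\langle #1\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}

\begin{document}
\title{Optimal Density Estimation via Random Walks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Anonymous agents that walk randomly on a two-dimensional torus can estimate their density $d$ from their collisions. Musco, Su and Lynch proved that the encounter rate is within a factor $1\pm\epsilon$ of $d$, with probability $1-\delta$, after $O\big(\frac{\Lambda}{d\epsilon^2}\log^2\frac{\Lambda}{d\epsilon}\big)$ rounds, where $\Lambda=\ln(1/\delta)$.

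We determine the optimal number of rounds, including its leading constant. Let $\epsilon,\delta\to0$, let $d\le1$ be arbitrary, and suppose that the torus has at least as many nodes as there are rounds. We give an estimator for anonymous agents that succeeds after
$$(1+o(1))\,\frac{2\Lambda}{\pi d\epsilon^2}\,\ln\frac{\Lambda^4}{d\epsilon^4}$$
rounds. We prove that no estimator based on a randomly walking agent's own steps and collision counts improves this constant, if it must succeed at all densities in $[d,2d]$. We also find the leading constants for the encounter rate and for agents that recognize repeat collisions. Recognition saves exactly a factor of two over the encounter rate, and at very low densities anonymous agents can save the same factor.
\end{abstract}

\section{Introduction}\label{sec:intro}

An ant that bumps into many nestmates has evidence that its surroundings are crowded, and colonies use such evidence to detect a quorum \cite{Pra}. Musco, Su and Lynch \cite{MSL} introduced a simple model of this process. Agents start at random nodes of a torus and take independent random walks. In each round an agent learns only how many others share its node. From these counts it must estimate the density $d$ to within a factor $1\pm\epsilon$, with failure probability at most $\delta$.

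\subsection{Density Estimation on the Grid}

With independent samples, order $\log(1/\delta)/(d\epsilon^2)$ rounds would be enough. On the grid, two agents that meet tend to meet again, and an anonymous agent cannot tell a new partner from a returning one. The main theorem of \cite{MSL} bounds the resulting loss. On a torus with $A$ nodes, the \emph{encounter rate} (collisions per round) is accurate after $t$ rounds if
\begin{equation}\label{eq:old}
A\ \ge\ t\ \ge\ C\,\frac{\log(1/\delta)\,[\log\log(1/\delta)+\log(1/d\epsilon)]^2}{d\epsilon^2}.
\end{equation}
The first version of that paper announced a bound with only one factor of $\log(1/d\epsilon)$. The current version reports that the original proofs wrongly treated collision counts with different agents as independent, and it proves \eqref{eq:old} instead. We know of no later improvement and no matching lower bound. Its authors also ask whether information beyond the encounter rate, such as identifiers that reveal repeat collisions, leads to better estimates.

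\subsection{Our Contributions}

Write $\Lambda=\ln(1/\delta)$ and define
\begin{equation}\label{eq:T}
T_\rate=\frac{4\Lambda}{\pi d\epsilon^2}\ln\frac{\Lambda^2}{d\epsilon^2},\qquad
T_\anon=\frac{2\Lambda}{\pi d\epsilon^2}\ln\frac{\Lambda^4}{d\epsilon^4},\qquad
T_\id=\frac{2\Lambda}{\pi d\epsilon^2}\ln\frac{\Lambda^2}{d\epsilon^2}.
\end{equation}
Theorem \ref{thm:main} shows that, up to a factor $1+o(1)$, these are the numbers of rounds needed by the encounter rate, by the best anonymous estimator, and by the best estimator that recognizes repeat collisions. The limit is $\epsilon,\delta\to0$, at any relative speed and uniformly over $d\le1$, on tori with at least as many nodes as rounds. The lower bounds are for randomly walking agents that must succeed at all densities in $[d,2d]$. In this setting there are three consequences.
\begin{itemize}
\item The square in \eqref{eq:old} can be removed, and the resulting order cannot be improved by any estimator. Even the $\log\log(1/\delta)$ term is necessary.
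\item Identifiers save a factor $T_\rate/T_\id=2$ over the encounter rate. This answers the question of \cite{MSL} for density estimation on the torus.
\item The encounter rate is in general not the best anonymous estimator. We have $T_\id\le T_\anon\le T_\rate$. For fixed $d$, $T_\anon\sim T_\rate$. When $\ln(1/d)\gg\ln(\Lambda/\epsilon)$, $T_\anon\sim T_\id$, so anonymity costs nothing to leading order.
\end{itemize}
We also prove a nonasymptotic bound for the encounter rate on every regular graph (Theorem \ref{thm:basic}). It replaces the local mixing parameter $B(t)$ in the error bound of \cite{MSL} by $\sqrt{B(t)}$, and it establishes the single-logarithm order first announced there.

The optimal anonymous estimator cuts time into windows of slightly fewer than $1/d$ rounds and records only which windows contain a collision. This discards repeat collisions at short time lags. The hardest part of the paper is to show that repeats at lags longer than $1/d$ cannot be discarded by \emph{any} method. We bound the Fisher information in the counts by cutting and joining the collision histories of other agents, which leaves the counts unchanged. We then turn this into an exponentially sharp error bound, using the Heilmann--Lieb theorem on matching polynomials \cite{HL}.

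Similar questions arise in chemical sensing, starting with Berg and Purcell \cite{BP}; see \cite{BDG} for the role of dimension. Endres and Wingreen \cite{EW} showed that a single receptor halves its variance by using only its unbound intervals. Jafarpour \cite{Jaf} optimizes over spatially weighted linear estimators for a fixed instrument. He finds a factor of two between monitoring and absorbing molecules in three dimensions, and variance of order $\log t/t$ in two. The ratio $T_\rate/T_\id$ is an analogue of these factors. Cox and Griffeath \cite{CG} found the large deviations of the occupation time of a fixed site by a Poisson system of walks, which have speed $t/\log t$ in the plane. Benjamini and Kozma \cite{BK} used long quiet periods to isolate single walkers in anonymous data. To our knowledge, earlier work does not give the optimum over all estimators based on anonymous counts, nor the constants in \eqref{eq:T}.

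\subsection{Road Map}
Section \ref{sec:model} gives the model. Section \ref{sec:upper} states the theorems and proves the upper bounds. Section \ref{sec:lower} proves the lower bounds. Section \ref{sec:other} treats other graphs, and Section \ref{sec:future} lists open questions.

\section{Theoretical Model for Density Estimation}\label{sec:model}

We use the model of \cite{MSL}. There are $n+1$ agents on the $\sqrt A\times\sqrt A$ torus, and the density is $d=n/A$. The agents start at independent uniform nodes. In each round every agent moves to a uniformly random neighbor, independently of everything else.

Fix one agent, the \emph{observer}, with path $W$. The \emph{trace} of another agent is the set $S\subseteq[t]=\{1,\dots,t\}$ of rounds in which it is at the observer's node. We call the elements of $S$ \emph{hits}. Let $N_r$ be the number of traces containing $r$, let $c=\sum_rN_r$, and let $K$ be the number of nonempty traces.

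\subsection{The Density Estimation Problem}
An estimate $\tilde d$ \emph{succeeds} if $|\tilde d-d|\le\epsilon d$. We consider three classes of estimators.
\begin{description}
\item[$\rate$:] the single estimator $\tilde d=c/t$, which is Algorithm 1 of \cite{MSL}.
\item[$\anon$:] all functions of $W$ and $N=(N_1,\dots,N_t)$.
\item[$\id$:] all functions of $W$ and the multiset of nonempty traces. Here the observer can tell which of its collisions involve the same agent.
\end{description}
In the lower bounds, estimators may also be randomized and may depend on $A$, $t$, $\epsilon$, $\delta$ and a range $[d,2d]$ known to contain the density.

\subsection{Random Walk Estimates}
Throughout, $C$ and $c_0$ are positive absolute constants that may change from line to line. Let $p_m$ be the $m$-step distribution of simple random walk $X$ on $\Z^2$. We use the following standard facts \cite{Law,LL}. For $m\ge1$ and $x_1+x_2\equiv m\pmod2$,
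\begin{equation}\label{eq:lclt}
p_m(x)=\frac{2}{\pi m}e^{-|x|^2/m}+O(m^{-2}),\qquad p_m(x)\le\frac Cm e^{-c_0|x|^2/m}.
\end{equation}
If $y_1+y_2$ is even, the total variation distance between $p_m$ and its translate by $y$ is at most $C|y|/\sqrt m$. For $R\ge C$,
\begin{equation}\label{eq:ball}
\Pr\Big[\max_{k\le m}|X_k|\ge R\Big]\le\min\Big\{\frac m{R^2},\,Ce^{-c_0R^2/m}\Big\},\qquad
\Pr\Big[\max_{k\le m}|X_k|\le R\Big]\ge c_0e^{-Cm/R^2}.
\end{equation}

Let $P$ be the transition matrix on the torus, and put
$$\beta(m)=\max_{x,y}P^m(x,y),\qquad B=B(t)=\sum_{m=0}^{t-1}\beta(m).$$
The function $\beta$ is nonincreasing. If $v\in\Z^2$ represents $y-x$, then $P^m(x,y)=\sum_{z\in\Z^2}p_m(v+z\sqrt A)\ge p_m(v)$. Summing the Gaussian bound over $z\ne0$ gives
\begin{equation}\label{eq:wrap}
P^m(x,y)\le p_m(v)+C/A\qquad\text{if }\|v\|_\infty\le\sqrt A/2.
\end{equation}
Hence $\beta(m)\le\frac2{\pi m}+O(m^{-2}+A^{-1})$, and $B\le\frac2\pi\ln t+O(1)$ for $t\le A$.

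\section{Random-Walk-Based Density Estimation}\label{sec:upper}

Our estimator in class $\anon$ is Algorithm \ref{alg:window}. It needs no knowledge of $A$, $d$, $\epsilon$ or $\delta$. The observer knows its own steps, so it can regard $W$ as a path in $\Z^2$.

\begin{algorithm}[H]
\caption{Window-Based Density Estimation (for $t\ge8$)}\label{alg:window}
\begin{algorithmic}
\State Walk randomly for $t$ rounds, recording the steps and the counts $N_1,\dots,N_t$. Set $c:=\sum_rN_r$.
\State If $c=0$ or $t/(c\ln t)<2\exp((\ln t)^{4/5})$, \textbf{return} $c/t$.
\State Let $\tau$ be the largest power of two that is at most $t/(c\ln t)$.
\For{$i=1,\dots,\lfloor t/\tau\rfloor$}
\State $I_i:=\{(i-1)\tau+1,\dots,i\tau\}$, and $Y_i:=\one\{N_r>0\text{ for some }r\in I_i\}$.
\State $\hat\kappa_i:=\E_X\,|\{W_r-X_r:r\in I_i\}|$, for an independent simple random walk $X$ on $\Z^2$.
\EndFor
\State \textbf{return} the solution $x$ of $\sum_i(1-e^{-x\hat\kappa_i})/\hat\kappa_i=\sum_iY_i/\hat\kappa_i$.
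\end{algorithmic}
\end{algorithm}
At most $c<\lfloor t/\tau\rfloor$ of the $Y_i$ equal $1$, so the last equation has a unique solution.

Our estimator in class $\id$ is $K/\kappa$, where $\kappa=A\cdot\Pr[S\ne\emptyset\mid W]$ for the trace $S$ of one other agent. This estimator uses the value of $A$.

\subsection{Main Results}

\begin{theorem}[Optimal Running Time]\label{thm:main}
For every $\eta\in(0,1)$ there is $\epsilon_0>0$ such that the following holds for all $\epsilon,\delta\in(0,\epsilon_0]$, all $d\in(0,1]$, and each class $\star\in\{\rate,\anon,\id\}$, with $T_\star$ as in \eqref{eq:T}.
\begin{enumerate}
\item[(a)] If the density is $d$ and $(1+\eta)T_\star\le t\le A$, then the estimator given above for class $\star$ succeeds with probability at least $1-\delta$.
\item[(b)] If $t\le(1-\eta)T_\star$ and $A\ge T_\rate$, then every estimator in class $\star$ fails with probability greater than $\delta$ at some density $n/A\in[d,2d]$.
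\end{enumerate}
\end{theorem}

\begin{theorem}[Encounter Rate Accuracy Bound]\label{thm:basic}
On the torus, or on any regular graph with $A$ nodes, for all $n,t\ge1$ and $\epsilon>0$,
$$\Pr\big[\,|c/t-d|\ge\epsilon d\,\big]\le2\exp\Big(-\big(\sqrt{1+\epsilon}-1\big)^2\,\frac{dt}{B(t)}\Big).$$
In particular, for $\epsilon,\delta\in(0,1)$ the encounter rate succeeds with probability at least $1-\delta$ whenever $t/B(t)\ge6\ln(2/\delta)/(d\epsilon^2)$. On the torus this holds if
$$A\ge t\ge C\,\frac{\ln(2/\delta)}{d\epsilon^2}\,\ln\Big(2+\frac{\ln(2/\delta)}{d\epsilon^2}\Big).$$
\end{theorem}

\subsection{Decomposition into Independent Traces}

As in \cite{MSL}, we condition on $W$, which makes the $n$ traces independent and identically distributed. Probabilities are conditional on $W$ unless they concern $W$ itself. Define a measure on the nonempty subsets of $[t]$, and its integrals, by
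$$\nu(S)=A\cdot\Pr[\text{a given agent has trace }S],\qquad\av h=\sum_{S\ne\emptyset}\nu(S)h(S).$$
Let $\Pr_r$ and $\E_r$ refer to one other agent conditioned to hit in round $r$. For $r\le s$ put $q(r,s)=P^{s-r}(W_r,W_s)\le\beta(s-r)$. Each round is a hit with probability $1/A$, so the Markov property gives
\begin{equation}\label{eq:markov}
\nu(r_1,\dots,r_k\in S)=q(r_1,r_2)\cdots q(r_{k-1},r_k)\qquad(r_1\le\dots\le r_k).
\end{equation}
Under $\Pr_r$, the hits before and after $r$ are independent. The other agents are stationary and reversible, so statements about later hits have mirror images for earlier hits.

The following is a version, for a fixed number of agents, of the add-one-cost inequalities known for Poisson processes \cite{Wu}. Let $\phi(u)=e^u-1-u$.

\begin{lemma}[Concentration from Single-Agent Influence]\label{lem:conc}
Let $F$ be a function of the $n$ traces. Suppose that changing any one trace from $\emptyset$ to $S$ always increases $F$ by an amount in $[0,b(S)]$. Then for all real $\lambda$,
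$$\ln\E e^{\lambda(F-\E F)}\le d\,\av{\phi(\lambda b)}.$$
\end{lemma}
\begin{proof}
Reveal the traces $S_1,\dots,S_n$ in order. Given $S_1,\dots,S_{j-1}$, the $j$th martingale difference is $h(S_j)-\E h(S_j)$. Here $h(S)\in[0,b(S)]$ is the expected increase in $F$ when the $j$th trace changes from $\emptyset$ to $S$, and $h(\emptyset)=0$. For either sign of $\lambda$, the map $u\mapsto\phi(\lambda u)$ is nondecreasing on $[0,\infty)$. Thus
$$\E e^{\lambda(h-\E h)}=e^{-\lambda\E h}\big(1+\lambda\E h+\E\phi(\lambda h)\big)\le e^{\E\phi(\lambda h)}\le e^{\av{\phi(\lambda b)}/A}.$$
Apply this bound for each of the $n$ agents.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:basic}]
We use Kac's moment method. Order the $k$ indices in $|S|^k$, apply \eqref{eq:markov}, and sum over $r_k,\dots,r_2$ in turn. This gives
\begin{equation}\label{eq:kac}
\av{|S|}=t,\qquad\av{|S|^k}\le k!\,t\,B^{k-1}.
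\end{equation}
The exponent is one smaller than in the moment bound of \cite{MSL}, because we do not condition on a first collision. Now $\E c=dt$, and Lemma \ref{lem:conc} with $b(S)=|S|$ gives
$$\ln\E e^{\lambda(c-dt)}\le\frac{dt\,\lambda^2B}{1-|\lambda|B}\qquad(|\lambda|<1/B).$$
Apply Markov's inequality with $|\lambda|B=1-(1+\epsilon)^{-1/2}$, and average over $W$. The remaining statements follow from $(\sqrt{1+\epsilon}-1)^2\ge\epsilon^2/6$ for $\epsilon\le1$, and from $B=O(\ln2t)$ on the torus when $t\le A$.
\end{proof}

\subsection{The Asymptotic Regime}\label{sec:regime}

To prove Theorem \ref{thm:main}, fix $\eta$ and $\star$, and suppose that there is a sequence of counterexamples with $\epsilon,\delta\to0$. From now on, asymptotic notation refers to this sequence, and we pass to subsequences freely.

We may assume that $t\asymp T_\id$ and $t\le A$. In (a), the estimators do not depend on $\epsilon$, so we decrease $\epsilon$ until $t=(1+\eta)T_\star$. In (b) for the classes $\anon$ and $\id$, an estimator can ignore rounds, so we take $t=\lfloor(1-\eta)T_\star\rfloor$. In (b) for the class $\rate$, the case $t\le T_\id/2$ is covered by the result for the class $\id$.

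Write $T_\star=2\Lambda V_\star/(d\epsilon^2)$, and define
$$L=\ln t,\qquad G(m)=\frac1\pi\Big(\ln m+\ln^+\frac{m\Lambda}t\Big),$$
where $\ln^+x=\max(\ln x,0)$. Then $L\to\infty$, $B=O(L)$, and
\begin{equation}\label{eq:regime}
\epsilon^2dt\asymp\Lambda L,\qquad L=\ln\frac{\Lambda}{d\epsilon^2}+O(\ln L),\qquad\frac1d=o\Big(\frac t\Lambda\Big).
\end{equation}
It follows that $V_\star\asymp G(t)\asymp L$ and, up to additive errors $O(\ln L)$,
\begin{equation}\label{eq:V}
V_\id=G(t),\qquad V_\rate=2G(t),\qquad V_\anon=2G(t)-G(1/d).
\end{equation}

\begin{corollary}[Sharp Tail Bound]\label{cor:tail}
In Lemma \ref{lem:conc}, suppose that $\av{b^2}\le(1+o(1))tV_\star$ and that $\av{b^k}\le k!\,t(3B)^{k-1}$ for all $k\ge3$. Then for any $\xi=o(1)$,
$$\Pr\big[|F-\E F|\ge(1-\xi)\epsilon dt\big]\le2\exp\big(-(1-o(1))\Lambda t/T_\star\big).$$
\end{corollary}
\begin{proof}
Take $\lambda=\pm\epsilon/V_\star$. Since $|\lambda|B=O(\epsilon)$, we have $\av{\phi(\lambda b)}\le(1+o(1))\lambda^2tV_\star/2$. Markov's inequality gives the exponent $(1-o(1))\epsilon^2dt/(2V_\star)=(1-o(1))\Lambda t/T_\star$.
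\end{proof}

\subsection{A Sharp Re-collision Bound}

The expected numbers of hits within $m$ rounds after and before a hit at $r$, counting $r$ itself, are
$$g_m^+(r)=\sum_{s\in[r,r+m]\cap[t]}q(r,s),\qquad g_m^-(r)=\sum_{s\in[r-m,r]\cap[t]}q(s,r).$$
Both are at most $B$. For a typical path they are about $\frac1\pi\ln m$. However, with probability much larger than $\delta$ the observer stays within distance about $\sqrt{t/\Lambda}$ of its start. This doubles the re-collision probability at lags beyond $t/\Lambda$, and it explains the second term of $G$.

\begin{lemma}[Regular and Confined Paths]\label{lem:paths}
There is a set of \emph{regular} paths $W$, of probability $1-e^{-\omega(\Lambda)}$, with the following property. Each has a set $\Bad\subseteq[t]$ of $O(t/L^6)$ rounds, including the first and last $\lceil t/L^6\rceil$, such that for all $r\notin\Bad$ and both signs,
\begin{align}
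g_m^\pm(r)&\le G(m)+O(L^{3/4})&&(1\le m\le t),\label{eq:gup}\\
g_m^\pm(r)&\ge G(m)-O(L^{3/4})&&(1\le m\le t/\Lambda).\label{eq:glow}
\end{align}
There is a subset of \emph{confined} paths, of probability $e^{-o(\Lambda)}$, on which \eqref{eq:glow} holds for all $1\le m\le t$.
\end{lemma}
\begin{proof}
Let $M=\max\{1,\lfloor t/(\Lambda L^8)\rfloor\}$, so that $\ln M=\ln(t/\Lambda)+O(\ln L)$. We first arrange that
\begin{equation}\label{eq:short}
g_m^\pm(r)=\tfrac1\pi\ln m+O(L^{3/4})\qquad(1\le m\le M,\ r\notin\Bad).
\end{equation}
This is trivial if $M=1$, so assume $M\le t/(\Lambda L^8)$. Fix a round $r$ that is not among the first or last $\lceil t/L^6\rceil$. Regard $W$ as a path in $\Z^2$, and let
$$U_m=\sum_{k=1}^m\frac2{\pi k}\exp\big(-|W_{r+k}-W_r|^2/k\big).$$
By \eqref{eq:lclt}, $U_m=\sum_{k\le m}p_k(W_{r+k}-W_r)+O(1)$. Hence $\E U_m=\sum_{k\le m}p_{2k}(0)+O(1)=\frac1\pi\ln m+O(1)$.

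The function $x\mapsto e^{-|x|^2/k}$ is $k^{-1/2}$-Lipschitz. So changing the $j$th step after round $r$ changes $U_m$ by $O(\sum_{k\ge j}k^{-3/2})=O(j^{-1/2})$. The squares of these bounds sum to $O(L)$. McDiarmid's bounded differences inequality \cite{McD} gives
$$\Pr\big[|U_m-\E U_m|>L^{3/4}\big]\le2e^{-c_0\sqrt L}.$$
Take a union bound over the powers of two up to $M$. Between consecutive powers $U_m$ changes by $O(1)$. Also, by \eqref{eq:ball}, the path stays within $\sqrt A/2$ of $W_r$ for $M$ rounds except with probability $4M/A\le4L^{-8}$. When it does, \eqref{eq:wrap} gives $g_m^+(r)=U_m+O(1)$ for $m\le M$. The same argument applies backward in time.

Thus \eqref{eq:short} holds at $r$ outside an event of probability $O(L^{-8})$ that depends only on the $2M$ steps around $r$. Let $Q$ be the number of rounds $r$ whose event occurs. The events are independent within each residue class modulo $2M$. H\"older's inequality over these classes, as in \cite{Jan}, gives $\E e^{Q/2M}\le\exp(CtL^{-8}/2M)$. Therefore
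$$\Pr[Q>t/L^6]\le\exp\big(-t/(4ML^6)\big)\le e^{-\Lambda L^2/4}.$$
Call $W$ regular if $Q\le t/L^6$. Let $\Bad$ consist of these $Q$ rounds and the first and last $\lceil t/L^6\rceil$ rounds.

For $m>M$, monotonicity in $m$ gives \eqref{eq:glow}. Adding $\sum_{M<k\le m}\beta(k)\le\frac2\pi\ln(m/M)+O(1)$ gives \eqref{eq:gup}.

Finally let $R^2=tL/\Lambda$. Call a regular path confined if it stays within distance $R$ of its start. By \eqref{eq:ball}, this has probability at least $c_0e^{-C\Lambda/L}-e^{-\Lambda L^2/4}=e^{-o(\Lambda)}$. On such a path, \eqref{eq:lclt} gives
$$q(r,r+k)\ge\frac2{\pi k}\Big(1-\frac{4R^2}k\Big)-O(k^{-2}).$$
For $r\notin\Bad$, the lags $R^2\le k\le\min(m,t/L^6)$ therefore contribute at least $\frac2\pi\ln^+(m\Lambda/t)-O(\ln L)$ to each of $g^\pm_m(r)$. Adding \eqref{eq:short} at $M$ proves \eqref{eq:glow} for $m>t/\Lambda$.
\end{proof}

All later estimates are uniform over the regular or confined paths to which they apply.

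For an interval $I\subseteq[t]$, define its \emph{capacity} $\kappa(I)=\nu(S\cap I\ne\emptyset)$. Thus $\kappa=\kappa([t])$.

\begin{lemma}[Capacity Bounds]\label{lem:cap}
We always have $|I|/B\le\kappa(I)\le|I|$. On regular paths,
$$|I|\le\big(G(|I|)+O(L^{3/4})\big)\,\kappa(I)+B\,|I\cap\Bad|.$$
In particular $\kappa\ge(1-o(1))t/G(t)$. On confined paths, $\kappa=(1+o(1))t/G(t)$.
\end{lemma}
\begin{proof}
For $s\in I$ let $e_I(s)=\Pr_s[\text{no hit in $I$ after }s]$. Decomposing by the last hit in $I$ gives
$$\kappa(I)=\sum_{s\in I}e_I(s),\qquad 1=\sum_{s\in I,\,s\ge r}q(r,s)\,e_I(s)\quad(r\in I).$$
Summing the second identity over $r$ gives $|I|=\sum_{s\in I}e_I(s)\sum_{r\in I,\,r\le s}q(r,s)$. The inner sum is at most $g^-_{|I|}(s)\le B$, and it equals $g^-_t(s)$ when $I=[t]$. Now use Lemma \ref{lem:paths} for $s\notin\Bad$, and $e_I(s)\le1$ for $s\in\Bad$.
\end{proof}

\subsection{Moment Bounds for Windows}

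Fix a deterministic window length $\tau$ with
\begin{equation}\label{eq:tau}
\frac1{4dL}\le\tau\le\frac2{dL},\qquad\tau\ge\exp(L^{4/5}).
\end{equation}
Then $G(\tau)=G(1/d)+O(\ln L)$ and $L^{3/4}=o(G(\tau))$. Let $I_i$ be the windows of Algorithm \ref{alg:window}, and put $\kappa_i=\kappa(I_i)$. Summing over the starting node of another agent shows that $\kappa_i$ is the expected size of the projection of $\{W_r-X_r:r\in I_i\}$ to the torus. Hence $\kappa_i\le\hat\kappa_i\le\tau$. Define
$$\omega_i=\frac\tau{\hat\kappa_i}\le\frac\tau{\kappa_i}\le B,\qquad b(S)=\sum_i\omega_i\one\{S\cap I_i\ne\emptyset\}.$$

\begin{lemma}[Window Moment Bound]\label{lem:window}
For all $k\ge1$ we have $\av{b^k}\le k!\,t(3B)^{k-1}$. On regular paths, $\av{b^2}\le(1+o(1))tV_\anon$.
\end{lemma}
\begin{proof}
First, $\av b=\sum_i\omega_i\kappa_i\le t$. Condition on an agent's walk up to its first hit $r$ in $I_i$. For $j\ge i+2$, the probability that it hits $I_j$ is
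$$\sum_{s\in I_j}q(r,s)e_{I_j}(s)\le\beta\big((j-i-1)\tau\big)\,\kappa_j.$$
So the expected total weight of the windows $j\ge i$ that it hits is at most $2B+\tau\sum_{1\le l<t/\tau}\beta(l\tau)\le3B$, because $\beta$ is nonincreasing. Ordering the $k$ window indices in $b^k$ and applying this $k-1$ times proves the first statement.

For the second statement we bound diagonal and off-diagonal terms separately.

\emph{Diagonal terms.} Let $\Bad'$ be the union of $\Bad$ and all windows that contain more than $\tau/L^2$ rounds of $\Bad$. Then $|\Bad'|=O(t/L^4)$. For every other window, Lemma \ref{lem:cap} gives $\omega_i\le(1+o(1))G(\tau)$. Thus
$$\sum_i\omega_i^2\kappa_i\le\tau\sum_i\omega_i\le tG(\tau)+o(tL).$$

\emph{Off-diagonal terms.} For $i<j$, $r\in I_i$ and $s\in I_j$, let $\mathcal E_{rs}$ be the event that $r$ is the last hit in $I_i$ and $s$ is the first hit in $I_j$. The off-diagonal terms sum to
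$$2\sum_{i<j}\ \sum_{r\in I_i,\,s\in I_j}\omega_i\omega_j\,\nu(\mathcal E_{rs}).$$
Since $\nu(\mathcal E_{rs})\le q(r,s)$, the pairs with $r$ or $s$ in $\Bad'$ contribute $O(B^3|\Bad'|)=o(t)$.

Let $\sigma=\lfloor\tau/L\rfloor$. For the remaining pairs, \eqref{eq:glow} gives $\omega_i\omega_j\le(1+o(1))g^-_\sigma(r)g^+_\sigma(s)$. The event $\mathcal E_{rs}$ depends only on rounds $r,\dots,s$, so the Markov property gives
$$g^-_\sigma(r)\,\nu(\mathcal E_{rs})\,g^+_\sigma(s)=\big\langle\one_{\mathcal E_{rs}}\cdot|S\cap[r-\sigma,r]|\cdot|S\cap[s,s+\sigma]|\big\rangle.$$
For fixed $i,j$ the events $\mathcal E_{rs}$ are disjoint. So the sum of the right side over $r,s$ is at most $\sum q(r',s')$, where $r'$ ranges over $I_i$ extended by $\sigma$ rounds to the left, and $s'$ over $I_j$ extended by $\sigma$ rounds to the right.

Now sum over $i<j$. Each pair $r'<s'$ occurs at most four times. Only $O(t/L)$ rounds lie within distance $\sigma$ of an endpoint of a window, so the pairs that involve such a round contribute $O(Bt/L)=O(t)$. Any other pair occurs at most once, and only if $s'-r'>\sigma$. By Lemma \ref{lem:paths}, these pairs contribute at most
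$$\sum_{r'}\big(g_t^+(r')-g^+_\sigma(r')\big)\le t\big(G(t)-G(\tau)\big)+o(tL).$$

Altogether $\av{b^2}\le t(2G(t)-G(\tau))+o(tL)$, and \eqref{eq:V} completes the proof.
\end{proof}

\subsection{Correctness With High Probability}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
We have $t=(1+\eta)T_\star$. It suffices to bound the failure probability by $\exp(-(1+\eta-o(1))\Lambda)$, which is eventually less than $\delta$. By Lemma \ref{lem:paths} we may assume that $W$ is regular.

\emph{Class $\rate$.} Take $F=c$ and $b(S)=|S|$. Then $\E F=dt$ and
$$\av{b^2}\le2\sum_rg_t^+(r)\le(2+o(1))tG(t).$$
Corollary \ref{cor:tail} applies, by \eqref{eq:kac} and \eqref{eq:V}.

\emph{Class $\id$.} Take $F=tK/\kappa$ and $b(S)=t/\kappa$. Then $\E F=dt$ and $\av{b^k}=t(t/\kappa)^{k-1}$. Corollary \ref{cor:tail} applies, by Lemma \ref{lem:cap}.

\emph{Class $\anon$.} By Theorem \ref{thm:basic} and \eqref{eq:regime}, $d/2\le c/t\le2d$ except with probability $2e^{-c_0dt/L}=e^{-\omega(\Lambda)}$. If Algorithm \ref{alg:window} can return $c/t$ on this event, then $\ln(1/d)=O(L^{4/5})$. In that case $V_\anon\sim V_\rate$, and the bound for the class $\rate$ covers this output. Every other output uses one of at most four powers of two $\tau$ that satisfy \eqref{eq:tau}. By a union bound, it suffices to analyze the last line of the algorithm for one fixed such $\tau$.

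By \eqref{eq:regime}, $\tau/t=O(\epsilon^2/(\Lambda L^2))$. So by \eqref{eq:ball}, except with probability $C(t/\tau)e^{-c_0t/\tau}=e^{-\omega(\Lambda)}$, the observer stays within distance less than $\sqrt A/4$ of its first position in each window. Assume this. If $X$ does the same in $I_i$, which fails with probability $O(\tau/A)$, then $\{W_r-X_r:r\in I_i\}$ projects injectively to the torus. Hence $\hat\kappa_i-\kappa_i=O(\tau^2/A)$.

Put
$$F=\sum_i\omega_iY_i,\qquad\Phi(x)=\sum_i\omega_i\big(1-e^{-x\hat\kappa_i}\big),$$
so that the output is $\Phi^{-1}(F)$. We have
$$\E Y_i=1-(1-\kappa_i/A)^n=1-e^{-d\hat\kappa_i}+O(d\tau^2/A).$$
Therefore $|\E F-\Phi(d)|=O(dt\cdot B\tau/A)=o(\epsilon dt)$. Since $d\tau\to0$ and $\tau/t\to0$, we also have $\Phi'(x)=\tau\sum_ie^{-x\hat\kappa_i}=(1-o(1))t$ on $[0,2d]$. So the output can fail only if $|F-\E F|\ge(1-o(1))\epsilon dt$. Adding a trace $S$ increases $F$ by an amount in $[0,b(S)]$. Lemma \ref{lem:window} and Corollary \ref{cor:tail} now give the required bound.
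\end{proof}

\section{Lower Bounds for All Estimators}\label{sec:lower}

We keep the conventions of Section \ref{sec:regime}. Confined paths have probability $e^{-o(\Lambda)}$, so restricting to them does not affect the exponent of the failure probability. The proof of Theorem \ref{thm:main}(b) for the classes $\anon$ and $\id$ has three steps.
\begin{enumerate}
\item We make the number of agents Poisson. We show that the error in testing two nearby densities is then controlled by a Fisher information $J$ (Lemmas \ref{lem:bernoulli} and \ref{lem:test}).
\item We bound $J$ for anonymous counts, by cutting and joining traces at long gaps (Lemmas \ref{lem:cut} and \ref{lem:fisher}).
\item We turn an accurate estimator into a test that would violate these bounds.
\end{enumerate}
The encounter rate is treated directly, at the end of the section.

\subsection{From Fisher Information to Failure Probability}

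Fix $W$, and let the number of other agents be Poisson with mean $\rho A$. The numbers $Z_S$ of agents with each nonempty trace $S$ are then independent Poisson variables with means $\rho\nu(S)$. In particular, $K=\sum_SZ_S$ is Poisson with mean $\mu=\rho\kappa$. The observation $\mathcal O$ is $Z=(Z_S)$ for the class $\id$, and $N=\sum_SZ_S\one_S$ for the class $\anon$. Define
\begin{equation}\label{eq:J}
J=\Var\big(\E[K\mid\mathcal O]\big)=\mu-\E\Var(K\mid\mathcal O).
\end{equation}
This is the Fisher information in $\mathcal O$ about $\ln\rho$.

For $r<s$, let
$$f(r,s)=\Pr_r[\text{the next hit is }s],\qquad e^+_r=\Pr_r[\text{no hit in }(r,t]],\qquad e^-_r=\Pr_r[\text{no hit in }[1,r)].$$
We have $e_r^\pm>0$, since a walker can always avoid a prescribed node. Also $\sum_re_r^\pm=\kappa$, and $f(r,s)$ equals $\Pr_s[\text{the previous hit is }r]$. For $S=\{r_1<\dots<r_k\}$ the Markov property gives $\nu(S)=e^-_{r_1}f(r_1,r_2)\cdots f(r_{k-1},r_k)e^+_{r_k}$. Equivalently,
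\begin{equation}\label{eq:product}
\rho\nu(S)=\prod_{i=1}^k\rho e^-_{r_i}e^+_{r_i}\cdot\prod_{i=1}^{k-1}w(r_i,r_{i+1}),\qquad\text{where }w(r,s)=\frac{f(r,s)}{\rho\,e^+_re^-_s}.
\end{equation}

\begin{lemma}[Conditional Law of the Number of Agents Met]\label{lem:bernoulli}
Given $\mathcal O$, the variable $K$ is distributed as a sum of independent Bernoulli variables, some of which may be constant.
\end{lemma}
\begin{proof}
This is trivial for $\mathcal O=Z$. Given $N$, create $N_r$ distinguishable tokens in round $r$. A \emph{chain} is a nonempty set of tokens from distinct rounds. Give it weight $\rho\nu(S)$, where $S$ is its set of rounds. A value $z$ of $Z$ that is consistent with $N$ has probability proportional to $\prod_S(\rho\nu(S))^{z_S}/z_S!$. It arises from exactly $\prod_rN_r!/\prod_Sz_S!$ partitions of the tokens into chains. So $K$ is distributed as the number of chains in a random partition, chosen with probability proportional to the product of its weights.

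Form a bipartite graph with a left and a right copy of each token. For $r<s$, join the left copy of each token in round $r$ to the right copy of each token in round $s$, with weight $w(r,s)$. Linking the consecutive tokens of each chain is a bijection from partitions to matchings $\mathcal M$, and the number of chains is $c-|\mathcal M|$. By \eqref{eq:product}, the probability of $\mathcal M$ is proportional to the product $w(\mathcal M)$ of its edge weights.

The Heilmann--Lieb theorem \cite{HL} states that, for any finite graph with nonnegative edge weights, $\sum_{\mathcal M}w(\mathcal M)x^{|\mathcal M|}$ has only real zeros. The zeros are negative, so the generating function of $|\mathcal M|$ is a product of at most $c$ Bernoulli generating functions. The same then holds for $c-|\mathcal M|$.
\end{proof}

\begin{lemma}[Testing Bound]\label{lem:test}
Let $\mu\ge1$ and $\theta,\zeta\in(0,1)$. For any test between the intensities $\rho e^{\theta}$ and $\rho e^{-\theta}$ based on $\mathcal O$, the two error probabilities sum to at least
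$$\frac{\zeta^2}4\exp\Big(-\frac{\theta^2J}2-\frac{2\theta\sqrt\mu}\zeta-C(\zeta+\theta)\theta^2\mu\Big).$$
\end{lemma}
\begin{proof}
All expectations are at intensity $\rho$. The log-likelihood ratio of $\mathcal O$ at intensity $\rho e^y$, relative to $\rho$, is
$$\ell(y)=\ln\E[e^{yK}\mid\mathcal O]-\mu(e^y-1).$$
The sum of the errors is at least $\E\min\{e^{\ell(\theta)},e^{\ell(-\theta)}\}$.

Let $v=\Var(K\mid\mathcal O)$. The second derivative of $\ln(1-a+ae^y)$ in $y$ is at least $a(1-a)e^{-|y|}$ for $a\in[0,1]$. So Lemma \ref{lem:bernoulli} gives
\begin{equation}\label{eq:ell}
\ell(\pm\theta)\ge-\theta\,\big|\E[K\mid\mathcal O]-\mu\big|-\frac{\theta^2}2\big(\mu e^\theta-ve^{-\theta}\big).
\end{equation}
The same lemma gives $v\le\E[K\mid\mathcal O]$, and hence $\E v^2\le\E K^2\le2\mu^2$.

The event $\{v\ge\E v-\zeta\mu\}$ has probability at least $\zeta^2/2$. This is clear if $\E v\le\zeta\mu$. Otherwise, if the probability is $a$, Cauchy--Schwarz gives $\E v\le\E v-\zeta\mu+\sqrt{2\mu^2a}$. By Chebyshev's inequality, $|\E[K\mid\mathcal O]-\mu|>2\sqrt\mu/\zeta$ has probability at most $\zeta^2/4$. So with probability at least $\zeta^2/4$ we have both
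$$v\ge\mu-J-\zeta\mu\qquad\text{and}\qquad\big|\E[K\mid\mathcal O]-\mu\big|\le2\sqrt\mu/\zeta.$$
Insert these bounds in \eqref{eq:ell}.
\end{proof}

\subsection{Cutting and Joining Traces}

One agent with a long gap in its trace produces the same counts as two agents, one on each side of the gap. The next lemma measures the uncertainty about $K$ that this causes.

\begin{lemma}[Cut-and-Join Bound]\label{lem:cut}
Let $\gamma>0$. Let $\psi(r,s)\in[0,1]$, defined for $r<s$, satisfy
$$R^+(r):=\frac1{e^+_r}\sum_s\psi(r,s)f(r,s)\le\gamma,\qquad R^-(s):=\frac1{e^-_s}\sum_r\psi(r,s)f(r,s)\le\gamma$$
for all $r$ and $s$. Put
$$\Delta=\sum_{r<s}\psi(r,s)f(r,s),\qquad\Gamma=\sum_{r<s}\frac{\psi(r,s)^2f(r,s)^2}{e^+_re^-_s}.$$
If $\Delta>0$, then
$$\E\Var(K\mid N)\ge\frac{(\rho\Delta)^2}{(2\gamma+1)\rho\Delta+\Gamma}.$$
\end{lemma}
\begin{proof}
Write $S<S'$ if $\max S<\min S'$. For such a pair, abbreviate $(\psi w)(\max S,\min S')$ to $\psi w$. Let $D(S)$ be the sum of $\psi(r,s)$ over the pairs $r<s$ of consecutive elements of $S$. Define
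$$H=\sum_{S<S'}Z_SZ_{S'}\,\psi w-\sum_SZ_S\,D(S).$$

\emph{Step 1: $\E[H\mid N]=0$.} For bounded $u$ and $S\ne S'$, the Poisson distribution satisfies
\begin{align*}
\E[Z_Su(N)]&=\rho\nu(S)\,\E u(N+\one_S),\\
\E[Z_SZ_{S'}u(N)]&=\rho^2\nu(S)\nu(S')\,\E u(N+\one_S+\one_{S'}).
\end{align*}
By \eqref{eq:product}, $\rho^2\nu(S)\nu(S')\,w(\max S,\min S')=\rho\nu(S\cup S')$ whenever $S<S'$. Pairs $S<S'$ correspond bijectively to traces with a marked gap between consecutive elements. So the two sums cancel in $\E[Hu(N)]$.

\emph{Step 2: orthogonal expansion.} Put $\bar Z_S=Z_S-\rho\nu(S)$. We have $\nu(\min S=s)=e^-_s$ and $\nu(\max S=r)=e^+_r$. Expanding $H$, whose constant term $\E H$ is zero, therefore gives
$$H=\sum_S\bar Z_S\,h(S)+\sum_{S<S'}\bar Z_S\bar Z_{S'}\,\psi w,\qquad h(S)=R^+(\max S)+R^-(\min S)-D(S).$$
The terms are pairwise orthogonal. Hence $\E[KH]=\rho\av h$ and
$$\E H^2=\rho\av{h^2}+\sum_{r<s}\rho e^+_r\cdot\rho e^-_s\cdot(\psi w)(r,s)^2=\rho\av{h^2}+\Gamma.$$

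\emph{Step 3: the moments of $h$.} Regard $R^+$ and $R^-$ as functions of $S$ through its maximum and minimum. Let
$$\Xi=\sum_{r<s\le r'<s'}(\psi f)(r,s)\,q(s,r')\,(\psi f)(r',s').$$
The Markov property gives
$$\av{R^+}=\av{R^-}=\av D=\Delta,\qquad\av{R^+R^-}=\av{R^+D}=\av{R^-D}=\Xi,\qquad\av{D^2}=\sum\psi^2f+2\Xi.$$
For example, the event that $r,s$ are consecutive hits and $r'\ge s$ is the last hit has measure $f(r,s)q(s,r')e^+_{r'}$. Multiplying by $\psi(r,s)R^+(r')$ and summing gives $\av{R^+D}=\Xi$. Thus $\av h=\Delta$, and the terms $\Xi$ cancel in the second moment:
$$\av{h^2}=\av{(R^+)^2}+\av{(R^-)^2}+\sum\psi^2f\le(2\gamma+1)\Delta.$$

By Step 1, $\rho\Delta=\E[KH]=\E\big[(K-\E[K\mid N])H\big]$. Cauchy--Schwarz completes the proof.
\end{proof}

\subsection{The Information in Anonymous Counts}

\begin{lemma}[Fisher Information Bound]\label{lem:fisher}
Let $\rho\sim d$. On confined paths, $J\le(1+o(1))dt/V_\star$ for $\star\in\{\anon,\id\}$.
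\end{lemma}
\begin{proof}
We always have $J\le\mu=(1+o(1))dt/G(t)$, by Lemma \ref{lem:cap}. This proves the case $\star=\id$.

For $\star=\anon$, pass to a subsequence on which $\ln(1/d)/L\to\alpha_0\in[0,1]$. If $\alpha_0=1$, then \eqref{eq:regime} gives $\ln(\Lambda/\epsilon)=o(L)$. So $V_\anon\sim V_\id$, and we are done. Otherwise fix $\alpha\in(\alpha_0,1)$ and put
$$\tau=\lceil t^\alpha\rceil,\qquad\gamma=\frac{G(t)-G(\tau)}{G(\tau)},\qquad f^+_r=\sum_{s>r+\tau}f(r,s),\qquad f^-_s=\sum_{r<s-\tau}f(r,s).$$
Then $G(\tau)\asymp L$, $\gamma\asymp1$ and $\kappa\asymp t/L$. Implied constants may now depend on $\alpha$.

\begin{claim}[Probability of a Long Gap]\label{clm:gap}
For both signs, $\sum_r|f^\pm_r-\gamma e^\pm_r|=o(\kappa)$.
\end{claim}
\begin{proof}
By time reversal it suffices to treat the sign $+$. Let $\mathcal A_r$ be the event that there is no hit in $(r,r+\tau]\cap[t]$. Put $a_r=\Pr_r[\mathcal A_r]=e^+_r+f^+_r$.

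For fixed $r'$, the events $\{r\in S\}\cap\mathcal A_r$ with $r\in[r',r'+\tau]\cap[t]$ are disjoint. Sum their $\Pr_{r'}$-probabilities, and then sum over $r'$. This gives $\sum_rg^-_\tau(r)a_r\le t$. By Lemmas \ref{lem:paths} and \ref{lem:cap}, $\sum_ra_r\le(1+o(1))t/G(\tau)=(1+\gamma+o(1))\kappa$. Hence
\begin{equation}\label{eq:gapavg}
\sum_r(f^+_r-\gamma e^+_r)\le o(\kappa).
\end{equation}

We complement this with a lower bound on each $f_r^+$. Fix $r\notin\Bad$ and let $\tau'=\tau\lceil L^8\rceil$, so that $r+\tau'\le t$. Let $U$ be the number of hits in $(r+\tau',t]$. Since $W$ is confined,
$$\E_rU=g^+_t(r)-g^+_{\tau'}(r)=G(t)-G(\tau)+O(L^{3/4}).$$
Lift the other agent's walk to $\Z^2$. Let $u(y)$ be the expectation of $U$ given that its displacement from round $r$ to round $r+\tau$ is $y$. Given its position in round $r+\tau'$, the expectation of $U$ lies in $[0,B]$. So the total variation estimate of Section \ref{sec:model} gives
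$$|u(y)-u(y')|\le\frac{CB\,|y-y'|}{\sqrt{\tau'-\tau}}$$
for any two possible displacements. These displacements have mean square $\tau$. Thus the covariance of $\one_{\mathcal A_r}$ and $U$ is $O(B\sqrt{\tau/\tau'})=O(L^{-3})$, and
$$\E_r[U\one_{\mathcal A_r}]\ge a_r\big(G(t)-G(\tau)-O(L^{3/4})\big)-O(L^{-3}).$$
On the other hand, conditioning on the next hit after $r$ gives
$$\E_r[U\one_{\mathcal A_r}]\le\sum_{s>r+\tau}f(r,s)g^+_t(s)\le\big(G(t)+O(L^{3/4})\big)f^+_r+B\sum_{s\in\Bad,\,s>r}f(r,s).$$
Compare the two bounds and divide by $G(\tau)$:
$$\gamma e^+_r-f^+_r\le O(L^{-1/4})\,a_r+O(L^{-4})+O(1)\sum_{s\in\Bad,\,s>r}f(r,s).$$
We have $\sum_rf(r,s)\le1$ for each $s$, and $|\Bad|=O(t/L^6)$. Summing over $r$, with the trivial bound $\gamma$ for $r\in\Bad$, gives $\sum_r\max(\gamma e^+_r-f^+_r,0)=o(\kappa)$. Together with \eqref{eq:gapavg}, this proves the claim.
\end{proof}

Let $x^\pm_r=\min\{1,\gamma e^\pm_r/f^\pm_r\}$, with $x_r^\pm=1$ if $f^\pm_r=0$. We apply Lemma \ref{lem:cut} with
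$$\psi(r,s)=\one\{s-r>\tau\}\cdot x^+_r\,x^-_s\cdot\one\{e^-_s\ge L^{-2}\}.$$
The factors $x^\pm$ ensure that $R^\pm\le\gamma$, so $\Delta\le\gamma\kappa$. By Claim \ref{clm:gap},
$$\Delta\ge\sum_rf^+_r-\sum_r(1-x^+_r)f^+_r-\sum_s(1-x^-_s)f^-_s-\gamma tL^{-2}=(\gamma-o(1))\kappa.$$
Where $\psi\ne0$, we have $f(r,s)/e^-_s\le L^2\beta(\tau)=O(L^2/\tau)$. Therefore
$$\Gamma\le O(L^2/\tau)\sum_rR^+(r)=O(tL^2/\tau)=o(\mu),$$
because $d\tau\ge t^{\alpha-\alpha_0-o(1)}$. Lemma \ref{lem:cut} and \eqref{eq:J} now give
$$J\le\Big(1-\frac\gamma{2\gamma+1}+o(1)\Big)\mu=(1+o(1))\frac{dt}{2G(t)-G(\tau)}.$$
Finally, $G(\tau)-G(1/d)\le\frac2\pi(\alpha-\alpha_0)L+o(L)$. Let $\alpha\downarrow\alpha_0$ and use \eqref{eq:V}.
\end{proof}

\subsection{Completing the Lower Bound}

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
\emph{Classes $\anon$ and $\id$.} Suppose that an estimator fails with probability at most $\delta$ at every density in $[d,2d]$. Put
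$$\xi=\max\{\epsilon,L^{-1/4}\},\qquad\theta=(1+2\xi)\epsilon,\qquad\rho=de^{2\theta},\qquad\rho_\pm=\rho e^{\pm\theta}.$$
Run the estimator with a Poisson number $n$ of other agents, of mean $\rho_+A$ or $\rho_-A$. By the Chernoff bound, $|n/A-\rho_\pm|\le\xi\epsilon\rho_\pm$ except with probability $2\exp(-\xi^2\epsilon^2dA/3)$. This is $e^{-\omega(\Lambda)}$, by $A\ge t$ and \eqref{eq:regime}. On this event $n/A\in[d,2d]$, and a successful estimate lies in
$$\big[(1-\epsilon)(1-\xi\epsilon)\rho_\pm,\ (1+\epsilon)(1+\xi\epsilon)\rho_\pm\big].$$
The two intervals are disjoint, because
$$\ln\frac{(1+\epsilon)(1+\xi\epsilon)}{(1-\epsilon)(1-\xi\epsilon)}=2\epsilon+2\xi\epsilon+O(\epsilon^3)<2\theta.$$
So we obtain a test between $\rho_+$ and $\rho_-$ whose errors sum to at most $3\delta$.

Now condition on a confined path. Then $\theta^2\mu\asymp\Lambda$, and Lemma \ref{lem:fisher} gives $\theta^2J/2\le(1+o(1))\Lambda t/T_\star$. By Lemma \ref{lem:test} with $\zeta=\Lambda^{-1/4}$, the conditional errors sum to at least $\exp(-(1-\eta+o(1))\Lambda)$. The path has the same law under both hypotheses, and it is confined with probability $e^{-o(\Lambda)}$. So the unconditional errors also sum to at least $\exp(-(1-\eta+o(1))\Lambda)$. This eventually exceeds $3\delta$, a contradiction.

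\emph{Class $\rate$.} Take $n=\lceil dA\rceil$. Since $dA\to\infty$, we have $n/A\sim d$, and we write $d$ for $n/A$ below. Pass to a subsequence on which $t/T_\rate\to\vartheta\in[1/4,1-\eta]$. For each term of the sequence, condition on a confined path that minimizes the conditional failure probability. By Lemma \ref{lem:paths},
$$\av{|S|^2}=2\sum_rg^+_t(r)-t=(2+o(1))tG(t).$$
Fix a real $y\neq0$ and let $\lambda=y\Lambda/(\epsilon dt)=O(\epsilon/L)$. Independence of the traces and \eqref{eq:kac} give
\begin{align*}
\ln\E e^{\lambda(c-dt)}&=n\ln\Big(1+\frac{\lambda t+\av{\phi(\lambda|S|)}}A\Big)-\lambda dt\\
&=(1+o(1))\lambda^2dt\,G(t)+O(\lambda^2dt^2/A)\ =\ (1+o(1))\frac{y^2}{4\vartheta}\Lambda,
\end{align*}
where the last step uses $t\le A$.

The G\"artner--Ellis theorem \cite[Theorem 2.3.6]{DZ} states that if $\Lambda^{-1}\ln\E e^{y\Lambda Q}$ converges to a finite differentiable function of $y\in\mathbb R$, then $Q$ satisfies a large deviation principle with speed $\Lambda$, whose rate function is the Legendre transform of the limit. For $Q=(c-dt)/(\epsilon dt)$ the rate function is $\vartheta x^2$. Hence $\Pr[Q>1]\ge\exp(-(\vartheta+o(1))\Lambda)$. After multiplying by the probability $e^{-o(\Lambda)}$ of confinement, this still exceeds $\delta$.
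\end{proof}

\section{Extensions to Other Regular Topologies}\label{sec:other}

Theorem \ref{thm:basic} holds on every regular graph. For relative errors at most $1$, it gives error $O\big(\sqrt{B(t)\log(2/\delta)/(dt)}\big)$, compared with $O\big(B(t)\sqrt{\log(1/\delta)/(dt)}\big)$ in \cite{MSL}. Inserting the bounds on $\beta(m)$ from that paper gives the following, for $\epsilon,\delta\in(0,1)$.

\paragraph{The ring.} Here $\beta(m)=O((m+1)^{-1/2}+1/A)$, so $B(t)=O(\sqrt t)$ for $t\le A^2$. The encounter rate succeeds with probability at least $1-\delta$ if
$$A^2\ge t\ge C\Big(\frac{\ln(2/\delta)}{d\epsilon^2}\Big)^2.$$
The bound in \cite{MSL} has $1/\delta$ in place of $\ln(2/\delta)$.

\paragraph{Regular expanders.} Suppose that all eigenvalues of $P$ other than the top one have modulus at most $\lambda<1$. Then $\beta(m)\le\lambda^m+1/A$, so $B(t)\le2/(1-\lambda)$ for $t\le A$. The encounter rate succeeds with probability at least $1-\delta$ if
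$$A\ge t\ge\frac{12\ln(2/\delta)}{(1-\lambda)d\epsilon^2}.$$
The bound in \cite{MSL} has $(1-\lambda)^2$ in place of $1-\lambda$.

\section{Discussion and Future Work}\label{sec:future}

Theorem \ref{thm:main} identifies the leading constants when $\epsilon$ and $\delta$ both tend to zero, $d\le1$ and $t\le A$. We have not determined them for fixed $\epsilon$ or fixed $\delta$, or for runs much longer than $A$. For fixed $\epsilon$ and $\delta\to0$, one would need the whole large deviation rate of the likelihood ratio, and not only its quadratic term.

The lower bounds assume that all agents walk randomly. Some restriction on movement is necessary, since \cite[Appendix A]{MSL} removes the logarithm on large tori by letting agents stand still or walk in straight lines. Lemmas \ref{lem:bernoulli}--\ref{lem:cut} use only the Markov property of the other agents and the positivity of $e^\pm_r$, so they may be useful for other graphs and movement rules.

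Finally, Algorithm \ref{alg:window} stores its path and computes a weight for each window. We do not know whether an agent with only a few counters can attain $T_\anon$.

\end{document}
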